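# Joint Posterior Recovery of Directed Cyclic Graphs and Their Lags from Logarithmically Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian directed cyclic graph models describe feedback and delayed effects in longitudinal data through a Laplace likelihood. The selection theorem of Maadi and Cripps for these models treats one lagged edge at a time, in fixed dimension, and conditionally on the rest of the model. The obstacle to a joint result is the Jacobian, which couples all the equations. We prove a finite-sample bound for the full posterior, covering all contemporaneous edges, lagged edges and lag orders at once. The errors may be sub-exponential Gaussian scale mixtures. Neither lag separation nor a bound on the total number of edges is assumed. Under a sparse design condition and a suitable sparsity prior that labels the equations, bounded in-degree and bounded follow-up give exact recovery once $T\gtrsim\beta^{-2}\log(PT)$. Here $T$ counts observations, $P$ counts candidate regressors, and $\beta$ is the smallest signal. The constant depends on the feedback through one quantity, which we bound for graphs with small strongly connected components, long cycles, or polynomial volume growth. A single feedback component may therefore contain exponentially many variables. A lower bound shows that the logarithmic dependence on dimension is optimal.

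## 1 INTRODUCTION

When a panel is observed less often than its variables react to one another, its contemporaneous causal graph can contain directed cycles. Non-Gaussian errors identify such a graph up to a permutation of the structural equations [Lacerda et al., 2008], and instruments can resolve the permutation [Jin et al., 2025]. Maadi and Cripps [2026] equip the Bayesian directed cyclic graph (DCG) model of Jin et al. with a categorical prior on the lag of each edge. Their Theorem 2 gives consistent selection of a lagged edge and its lag. It fixes the number of outcomes $Q$ and the maximum lag $L_y$, conditions on the latent precisions and error variance, and uses a residual from which the other effects have been removed. It also assumes that the realised lag statistics are separated. The contemporaneous graph is not covered.

Other results address parts of the joint problem. Chaudhuri et al. [2025] prove posterior consistency under a Laplace working likelihood and Gaussian scale-mixture errors, for acyclic graphs of fixed size. Chaudhuri et al. [2026] compare the Laplace risk of an acyclic truth with that of a fixed competitor. High-dimensional posterior consistency is available for Gaussian acyclic models, for example with a known ordering [Cao et al., 2019]. For cyclic models, recent finite-sample results target the condensation, meaning the strongly connected components and the edges between them. Madaleno et al. [2026] use a sample size polynomial in $Q$. The bound of Oh et al. [2026] contains $s_{\max}\log(eQ/s_{\max})$, where $s_{\max}$ is the largest component size. Both bounds are at least linear in $Q$ when feedback connects the whole system.

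The difficulty for the posterior is that the Jacobian prevents it from factorising. Moreover, when $Q\gg T$, the estimation error summed over equations is large even under the true graph. Table 1 (Appendix A) compares the results. We contribute three things.

1. **A global inequality that separates the Jacobian** (Section 3.2; Lemmas 1–2). At every point row-wise close to the truth, the non-convex Laplace risk lies above its tangent plane on the whole prior support. The margin is a sum over equations, with dimension-free constants.
2. **Joint selection consistency** (Section 3.3; Theorem 1). We bound the posterior probability of any error in the cyclic graph or its lags, with every parameter integrated out. Both $Q$ and $L_y$ may grow exponentially in $T$.
3. **Optimal dependence on dimension in large feedback systems** (Section 4; Propositions 1–2). For rings, lattices and other graphs, the sample size does not depend on component size. We also show that a Beta$(\frac12,\frac12)$ sparsity hyperprior suffices in fixed dimension but fails when lagged edges far outnumber observations.

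## 2 LONGITUDINAL DCG MODEL

For independent units $i$ and visits $j$, the model is

$$
Y_i^{(j)}=\mu+B_0Y_i^{(j)}+\sum_{\ell=1}^{L_y}B_\ell Y_i^{(j-\ell)}+\sum_{\ell=0}^{L_x}C_\ell X_i^{(j-\ell)}+E_i^{(j)}, \tag{1}
$$

with $Y_i^{(j)}\in\mathbb R^Q$ and $\operatorname{diag}(B_0)=0$. The visit pattern is fixed. Index the visits with complete outcomes and regressors by $t=1,\dots,T$, where $T\ge3$, and let each unit contribute at most $J$ of them. Write $V_t=(Y_t,x_t)\in\mathbb R^P$, where $x_t$ holds the constant 1, the lagged outcomes and the covariates.

**Equation coordinates.** The working model gives error $q$ a Laplace law with scale $b_q=2\sigma_q$. Move all observed terms of equation $q$ to the left and divide by $b_q$, obtaining $w_q\cdot V_t=E_{tq}/b_q$. Let $W$ be the $Q\times P$ matrix with rows $w_q$. Its first $Q$ columns form $W_0=\operatorname{diag}(b)^{-1}(I-B_0)$. Since $W_{qq}=1/b_q>0$, this is a bijective reparametrisation. Up to a constant, the log-likelihood is

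$$
\mathcal L(W)=T\log|\det W_0|-\sum_{q,t}|w_q\cdot V_t|. \tag{2}
$$

We study the posterior $\Pi(\cdot\mid\mathcal D)$ with density proportional to $e^{\mathcal L}\pi$, where $\pi$ is the prior density.

The truth $W^*$ is normalised by $b_q^*=\mathbb E|E_{tq}|$, so $\varepsilon_{tq}=w_q^*\cdot V_t$ has mean absolute value one. Let $A^*$ be $(W_0^*)^{-1}$, padded with zero rows to size $P\times Q$. The population risk is

$$
F(W)=\sum_q\phi(w_q)-\log|\det W_0|,\qquad \phi(w)=\frac1T\sum_t\mathbb E|w\cdot V_t|.
$$

**Structures.** The diagonal and intercept positions of $W$ are compulsory, and all others are optional. The structure $\mathcal S=\mathcal S(W)$ consists of the compulsory positions and the nonzero optional ones. It records the contemporaneous graph, all lagged edges with their lags, and all covariate effects.

Let $\mathcal S^*$ be the true structure, $S_q$ its part in row $q$, and $d=\max_q|S_q|$. Let $\beta>0$ be a lower bound on the absolute values of the nonzero optional entries of $W^*$. The false and missed positions of $W$ are $\mathcal F=\mathcal S\setminus\mathcal S^*$ and $\mathcal M=\mathcal S^*\setminus\mathcal S$.

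**Norms.** For vectors, $\|\cdot\|$ is Euclidean. For matrices, $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

## 3 JOINT SELECTION CONSISTENCY

### 3.1 REGULARITY AND PRIOR CONDITIONS

Fix $\kappa\ge1$ and an integer $k\ge d$. Unless stated otherwise, positive constants $c,C$ depend only on $\kappa$ and may change between appearances.

**Assumption 1 (Scale-Mixture Errors).** *The vector $\varepsilon_t$ is independent of $x_t$, has the same law for all $t$, and has independent coordinates. Coordinate $q$ has the law of $\sqrt{\pi/2}\,\lambda_q\xi_q$, where $\xi_q$ is standard normal, $\lambda_q>0$ has mean one, and all these variables are independent. Its density is $\kappa$-Lipschitz, and $\mathbb E|\lambda_q-\lambda_p|\ge1/\kappa$ for $p\ne q$.*

Laplace errors, logistic errors and nondegenerate finite Gaussian scale mixtures qualify.

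**Assumption 2 (Sparse Design).** *Every unit vector $u$ with at most $3k$ nonzero entries satisfies $\phi(u)\ge1/\kappa$ and $\mathbb E\exp(|u\cdot V_t|/\kappa)\le2$ for all $t$. Also $\|A^*\|_\infty\le\kappa$ and $W_{qq}^*\ge1/\kappa$.*

Thus $\|u\|/\kappa\le\phi(u)\le\kappa\|u\|$ for $3k$-sparse $u$, and $\|w_q^*\|\le\kappa$. This population condition asks more than the single-predictor design condition of Maadi and Cripps, and it replaces their lag-separation assumption.

Densities are taken with respect to Lebesgue measure on compulsory positions, and Lebesgue measure plus a unit atom at zero on optional positions. Let $\mathcal N$ be the set of matrices with structure $\mathcal S^*$ and $\|W-W^*\|_\infty\le1/(2\kappa)$.

**Assumption 3 (Sparsity Prior).** *The prior is proper and allows at most $k$ positions in each row. There are $\eta_+>0$ and $\eta_-\in(0,1]$ such that, for every $W$ and every $W''\in\mathcal N$,*

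$$
\pi(W)\le\kappa^{a}\,\eta_+^{|\mathcal F|}\,\eta_-^{-|\mathcal M|}\,\pi(W''), \tag{3}
$$

*where $a$ counts the positions in $\mathcal S^*$ at which $W$ and $W''$ differ.*

Permuting the rows of $W$ leaves (2) unchanged, so the prior must determine which equation belongs to which outcome.

**Assumption 4 (Labelling).** *If $\pi(W)>0$, then $\|w_q-sw_p^*\|\ge\|w_q\|/\kappa$ for all $p\ne q$ and $s\in\mathbb R$.*

**Remark 1 (Verifying the Assumptions).** The following hold for a suitable $\kappa$ (Appendix F.1).

(a) *Prior.* Give each optional entry independent inclusion odds $\eta\le1$, with an $\mathcal N(0,\nu\sigma_q^2)$ slab on its coefficient. Give the compulsory entries of $W$ independent, fixed, bounded, continuous and positive densities. Condition on any event that contains $\mathcal N$ and enforces the row cap. Then (3) holds with $\eta_\pm\asymp\eta$. Conditioning on at most one lag per pair gives the categorical prior of Maadi and Cripps with fixed hyperparameters and uniform lag weights. Without that restriction, the truth may have several lags per pair.

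(b) *Labelling.* It suffices to restrict the prior to $|(B_0)_{qp}|\le1$ when the true entries are bounded away from one in absolute value. It also suffices that each equation has a known instrument, excluded from the other equations, whose entry in $W^*$ is bounded away from zero.

(c) *Design.* Take Laplace errors with scales in $[1/b,b]$, no covariates, $\mu=0$, and processes started from zero. If $\sum_{\ell\ge0}\sum_p|(B_\ell^*)_{qp}|\le r<1$ for every $q$, then Assumptions 1–2 hold with $\kappa$ depending only on $(r,b,k)$. Out-degrees are unrestricted.

### 3.2 SEPARATING THE JACOBIAN

**Lemma 1 (Row-Wise Gap).** *Under Assumptions 1–2, every $2k$-sparse $w$ satisfies*

$$
\phi(w)^2\ge\|wA^*\|^2+c\min_{p,\ s\in\mathbb R}\|w-sw_p^*\|^2. \tag{4}
$$

*Proof.* See Appendix B.1. □

That the Laplace risk favours the truth under Gaussian scale mixtures was shown by Chaudhuri et al. [2025, 2026] for acyclic truths. Lemma 1 is a quantitative form of that phenomenon. Combining row-wise bounds with Hadamard's inequality is also familiar from independent component analysis [Pham, 2000]. We need such a comparison at base points other than the truth.

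Put $\omega(s)=\min(s^2,s)$ and

$$
\mathcal B(\delta)=\{W^*+H:\ H\text{ is supported on }\mathcal S^*,\ \|H\|_{2,\infty}\le\delta\}.
$$

**Lemma 2 (Global Supporting Inequality).** *Under Assumptions 1–4, if $\delta\sqrt k\le c$, $W'\in\mathcal B(\delta)$ and $\pi(W)>0$, then*

$$
F(W)\ge F(W')+\langle\nabla F(W'),W-W'\rangle+c\sum_q\omega(\|w_q-w_q'\|). \tag{5}
$$

*The Hessian $\mathcal H$ of $F$ at $W^*$, restricted to $\mathcal S^*$, satisfies $\mathcal H\succeq cI$.*

*Proof.* See Appendix B.3. □

**Definition 1 (Feedback Constant).** *Let $K$ be the smallest number at least one such that $\|H\|_{2,\infty}\le K\|\mathcal HH\|_{2,\infty}$ for all $H$ supported on $\mathcal S^*$.*

Lemma 2 shows that $K$ is finite. It is analogous to the inverse-Hessian constant of Ravikumar et al. [2011], but we need no accompanying incoherence condition.

### 3.3 THE SELECTION THEOREM

**Theorem 1 (Joint Graph and Lag Selection).** *Suppose Assumptions 1–4 hold. Let $\Lambda\ge d+\log(P\log T)$ and $\Gamma=K^4J\Lambda$, and suppose*

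$$
T\ge C(k+K^2d^2)\Gamma. \tag{6}
$$

*With probability at least $1-e^{-\Lambda}$, both of the following hold.*

*(a) Selection.*

$$
\Pi(\mathcal S\ne\mathcal S^*\mid\mathcal D)\le e^{C\Gamma}\left(\frac{\eta_+}{\sqrt T}+\frac{\sqrt T}{\eta_-}e^{-cT\beta^2}\right). \tag{7}
$$

*(b) Simultaneous estimation. If also $T\beta^2\ge C\Gamma$, then*

$$
\Pi\bigl(\mathcal S=\mathcal S^*,\ \|W-W^*\|_{2,\infty}>C\sqrt{\Gamma/T}\ \big|\ \mathcal D\bigr)\le e^{-\Lambda}.
$$

*Proof sketch; full proof in Appendix D.* Given $W$, we delete its false entries and apply a proximal step to the others. The result $W'$ is close to the truth in every row. In each row moved by the proximal step, the gradient at $W'$ points approximately towards $W$. Lemma 2 then compares the likelihoods at a cost that involves only the changed rows. A further step downhill gains enough likelihood to sum over all possible sets of changed rows. □

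## 4 CONSEQUENCES AND LIMITS

### 4.1 LARGE FEEDBACK SYSTEMS

The next result concerns only the true contemporaneous graph. The prior need not know which case applies.

**Proposition 1 (Dimension-Free Feedback).** *Under Assumptions 1–4:*

*(a) Small components. Always $K\le C\sqrt{s_{\max}}$.*

*(b) Long cycles. Suppose $\|B_0^*\|_\infty\le r<1$ and every directed cycle has length at least $g\ge2$. If $d^2gr^{g-2}\le c(1-r)^3$, then $K\le C$.*

*(c) Polynomial growth. Suppose $\|B_0^*\|_\infty\le r<1$ and every ball of radius $m$ in the undirected skeleton has at most $v(1+m)^v$ vertices. Then $K$ is bounded in terms of $(\kappa,d,r,v)$.*

*Proof.* See Appendix E. □

Part (c) includes rings and lattices with reciprocal edges, in which one component contains all $Q$ outcomes.

**Corollary 1 (Logarithmic Sample Size).** *Suppose Assumptions 1–4 hold, and put $\Lambda_0=d+\log(PT)$. Let $\eta_+\le e^{-a\Lambda_0}$ and $\eta_-\ge e^{-a'\Lambda_0}$, with $a$ sufficiently large in terms of $(\kappa,K,J)$. There is $C'=C'(\kappa,K,J,a')$ such that*

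$$
T\ge C'(k+d^2+\beta^{-2})\Lambda_0\quad\Longrightarrow\quad \mathbb E\,\Pi(\mathcal S\ne\mathcal S^*\mid\mathcal D)\le\frac3{PT}.
$$

*Proof.* Take $\Lambda=\Lambda_0$. The failure probability and each term of (7) are at most $e^{-\Lambda_0}$. □

For bounded $k,K,J$ and fixed $\beta$, this permits $P=e^{c'T}$ for some $c'>0$. It is consistent with the component-size lower bound of Oh et al. [2026], whose hard instances have in-degree $s_{\max}-1$ and signals of order $s_{\max}^{-1/2}$.

### 4.2 FIXED DIMENSION

In fixed dimension we need no row cap and no tuning of the prior. Stability can also replace Assumption 4. Write $\rho$ for spectral radius.

**Corollary 2 (Fixed Priors).** *Fix $Q,P,J$ and $W^*$, and suppose Assumptions 1–2 hold with $k=P$. Take a proper prior that charges $\mathcal S^*$ and has a continuous positive density on each structure it charges. Restrict it to $\rho(B_0)<1$. Suppose $\rho(B_0^*)<1$, and that every nontrivial row permutation of $W^*$ with nonzero diagonal gives $\rho(B_0)>1$. Then, for some constant $C'$,*

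$$
\Pi(\mathcal S\ne\mathcal S^*\mid\mathcal D)=O_P\bigl(T^{-1/2}(\log T)^{C'}\bigr).
$$

*Proof.* See Appendix F.2. □

This covers the categorical prior with its Beta and Dirichlet hyperpriors, using point-mass spikes for the other coefficients. The three conclusions of Theorem 2 of Maadi and Cripps then hold simultaneously for all pairs under the full posterior.

### 4.3 LOWER BOUNDS

**Proposition 2 (Necessary Conditions).**

*(a) Sample size. For $Q\ge2$ and $\beta\le1/2$, there are $Q^2L_y$ models with signal $\beta$ that satisfy Assumptions 1–2 with bounded $\kappa,K,d,J$. Over these models, every structure estimator has worst-case error probability at least*

$$
1-\frac{T\beta^2+\log2}{\log(Q^2L_y)}.
$$

*(b) Prior. Give the lag states the categorical prior with a Beta$(\frac12,\frac12)$ edge probability and fixed slab variance ratio $\nu$. Restrictions on contemporaneous or covariate effects, and a cap $k>d$, are allowed. If Assumption 2 holds and the truth has $s\in[1,Q^2)$ lagged edges, then $\mathbb E\,\Pi(\mathcal S=\mathcal S^*\mid\mathcal D)\le C'T/s$, where $C'=C'(\kappa,\nu)$.*

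*Proof.* See Appendix F.3. □

By (a), Corollary 1 has the optimal order for bounded $k,K,J$ whenever $P$ and $T$ are at most polynomial in $QL_y$. By (b), the hyperprior must be changed if every outcome has a self-lag and $Q/T\to\infty$.

## 5 CONCLUSION

The full Laplace posterior can recover a cyclic graph and all its lags from logarithmically many observations, even when feedback connects every outcome. The result has limits. We bound $K$ independently of dimension for the classes in Proposition 1, and leave general bounded-degree graphs open. We do not claim optimal dependence on $d$ or $J$, and the bound does not cover a single long series. The theorem concerns the exact posterior and gives no mixing time for a sampler.

## References

X. Cao, K. Khare, and M. Ghosh. Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Annals of Statistics*, 47(1), 2019.

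A. Chaudhuri, A. Bhattacharya, B. Sarkar, and Y. Ni. Consistent DAG selection for Bayesian causal discovery under model misspecification. arXiv:2508.00993, 2025, revised version.

A. Chaudhuri, A. Bhattacharya, and Y. Ni. MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. arXiv:2609.30643, 2026.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.

W. Jin, Y. Ni, A. B. Spence, L. H. Rubin, and Y. Xu. Directed cyclic graphs for simultaneous discovery of time-lagged and instantaneous causality from longitudinal data using instrumental variables. *Journal of Machine Learning Research*, 26(22), 2025.

G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In *UAI*, 2008.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

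S. R. Maadi and S. Cripps. Bayesian causal discovery in directed cyclic graphs with closed-form lag Bayes factors. In *UAI*, PMLR 337:4205–4231, 2026.

F. Madaleno, F. C. Pereira, and A. Markham. Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163, 2026.

S. Oh, S. Han, and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

R. Peierls. On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society*, 32, 1936.

D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Transactions on Signal Processing*, 48(2), 2000.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

# Supplementary Material

## A LITERATURE COMPARISON

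Table 1: The closest recovery guarantees. Their error classes differ. In particular, the two condensation results need neither scale mixtures nor a labelling condition.

| Result | Target | Full posterior | Dimension regime |
|---|---|---|---|
| Maadi and Cripps [2026] | One edge and its lag | No | Fixed |
| Chaudhuri et al. [2025] | Acyclic equivalence class | Yes | Fixed |
| Madaleno et al. [2026] | Condensation | No | $T$ polynomial in $Q$ |
| Oh et al. [2026] | Condensation | No | Bound includes $s_{\max}\log(eQ/s_{\max})$ |
| Corollary 1, bounded $k,K,J$ | All edges and lags | Yes | $T\gtrsim\beta^{-2}\log(PT)$ |

## B THE POPULATION RISK

### B.1 PROOF OF LEMMA 1 (ROW-WISE GAP)

Put $m=wA^*$. The vector $w-\sum_pm_pw_p^*$ vanishes in its first $Q$ coordinates. Hence $w\cdot V_t=m\cdot\varepsilon_t+y_t$, where $y_t$ is linear in $x_t$.

Let $\xi,\xi'$ be independent standard normals, with distribution function $\Phi$. The function $v\mapsto\mathbb E|\xi+\sqrt v|$ is concave, because its derivative $(2\Phi(\sqrt v)-1)/(2\sqrt v)$ decreases. Jensen's inequality gives

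$$
\mathbb E|\xi+y|\ge\mathbb E|\xi+y\xi'|=\sqrt{2/\pi}\sqrt{1+y^2}.
$$

Set $R^2=\sum_pm_p^2\lambda_p^2$ and $\bar y=T^{-1}\sum_t\mathbb E|y_t|$. Conditioning on the scales and $x_t$, and then using convexity of the Euclidean norm, gives

$$
\phi(w)^2\ge(\mathbb ER)^2+(2/\pi)\bar y^2.
$$

Lagrange's identity states

$$
\|m\|^2R^2=\Bigl(\sum_pm_p^2\lambda_p\Bigr)^2+\sum_{p<p'}m_p^2m_{p'}^2|\lambda_p-\lambda_{p'}|^2.
$$

Applying Jensen's inequality to this Euclidean norm yields

$$
\|m\|^2(\mathbb ER)^2\ge\|m\|^4+\frac{\|m\|^4-\sum_pm_p^4}{2\kappa^2}.
$$

If $p$ maximises $|m_p|$ and $m_{-p}$ omits that coordinate, it follows that $(\mathbb ER)^2\ge\|m\|^2+\|m_{-p}\|^2/(2\kappa^2)$.

The errors are independent and centred, with variances at most $C$. Therefore

$$
\kappa^{-1}\|w-m_pw_p^*\|\le\phi(w-m_pw_p^*)\le C\|m_{-p}\|+\bar y.
$$

These bounds prove (4). In particular, $\|wA^*\|\le\kappa\|w\|$ for $2k$-sparse $w$. □

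### B.2 LOCAL EXPANSION

**Lemma 3 (Local Expansion).** *Let $\delta\sqrt k\le c$ and $W'=W^*+H\in\mathcal B(\delta)$. Then $F$ is twice continuously differentiable near $W'$, and $\nabla F(W^*)=0$. With $A'$ the padded inverse of $W_0'$:*

*(a) $\|u(A'-A^*)\|\le C\delta\|u\|_1$ for every $u$;*

*(b) every entry of $\nabla F(W')$ has absolute value at most $C\delta$;*

*(c) $\|\nabla_{S_q}F(W')-(\mathcal HH)_q\|\le Cd\delta^2$ for every $q$;*

*(d) $\nabla^2F(W')[U,U]\le C\|U\|_F^2$ for $U$ supported on $\mathcal S^*$.*

*Proof.* Fix $q$ and write $u\cdot V_t=\alpha(u)\varepsilon_{tq}+r_t(u)$, where $\alpha(u)=(uA^*)_q$. The linear form $r_t$ is independent of $\varepsilon_{tq}$. For $2k$-sparse $u$, both $|\alpha(u)|$ and the $L^3$ norm of $r_t(u)$ are at most $C\|u\|$.

Let $\psi(y)=\mathbb E|\varepsilon_{tq}+y|$. Then $\psi(0)=1$ and $\psi'(0)=0$. Also $\psi''$ is twice the error density, so it is bounded and Lipschitz. For $a=1+\alpha(u)>0$ and $z_t=r_t(u)/a$,

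$$
\phi(w_q^*+u)=\frac1T\sum_t\mathbb E[a\psi(z_t)].
$$

Differentiating under the expectation gives $\nabla\phi(w_q^*)\cdot v=\alpha(v)$ and

$$
\nabla^2\phi(w_q^*+u)[v,v']=\frac1T\sum_t\mathbb E\left[\frac{\psi''(z_t)}a\bigl(r_t(v)-\alpha(v)z_t\bigr)\bigl(r_t(v')-\alpha(v')z_t\bigr)\right].
$$

For $2k$-sparse $u,v,v'$ with $\|u\|\le1/(2\kappa)$ and $\|v\|=\|v'\|=1$, Hölder's inequality gives

$$
|\nabla^2\phi(w_q^*)[v,v']|\le C,\qquad
\bigl|(\nabla^2\phi(w_q^*+u)-\nabla^2\phi(w_q^*))[v,v']\bigr|\le C\|u\|. \tag{8}
$$

Next, $\|H\|_\infty\le\sqrt d\,\delta\le1/(2\kappa)$. Thus $W_0'$ is invertible and $\|A'\|_\infty\le2\kappa$. Moreover,

$$
A'-A^*=-A'HA^*,\qquad A'-A^*+A^*HA^*=A'HA^*HA^*.
$$

Every row of $HA^*$ has norm at most $\kappa\delta$, so the first identity proves (a).

The derivative $\partial_{qj}F(W')=\partial_j\phi(w_q')-A'_{jq}$ vanishes at the truth. Part (b) follows from (a) and (8).

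For (c), the remainder from $\phi$ is at most $C\delta^2$ by (8). For a unit vector $u$ supported on $S_q$, the determinant remainder satisfies

$$
|(uA'HA^*HA^*)_q|\le\|uA'HA^*\|_1\,\kappa\delta\le2\kappa^3d\delta^2.
$$

For (d), the determinant contributes $\operatorname{tr}((UA')^2)\le\|UA'\|_F^2$. This is at most $C\|U\|_F^2$ by (a) and Lemma 1, and (8) bounds the remaining terms. □

### B.3 PROOF OF LEMMA 2 (GLOBAL SUPPORTING INEQUALITY)

Define $g(w)=\phi(w)-\log\|wA'\|$, and define $g_*$ in the same way with $A^*$. Hadamard's inequality gives $|\det(WA')|\le\prod_q\|w_qA'\|$. Since $w_q'A'$ is the coordinate vector $e_q$,

$$
F(W)-F(W')\ge\sum_q\bigl(g(w_q)-g(w_q')\bigr),\qquad \nabla g(w_q')=\nabla_{w_q}F(W').
$$

Fix $q$. Call $w\neq0$ admissible if $|\operatorname{supp}(w)\cup S_q|\le2k$, its $q$th coordinate is nonnegative, and its distance from each line $\mathbb Rw_p^*$, $p\ne q$, is at least $\|w\|/(2\kappa)$. Row $q$ of any matrix with positive prior density is admissible. Inequality (3) forces $\pi(W^*)>0$, so sufficiently small perturbations of $w_q^*$ obeying the support bound are also admissible.

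It suffices to prove, for admissible $w$ and $u=w-w_q'$, that

$$
g(w)-g(w_q')-\nabla g(w_q')\cdot u\ge c\,\omega(\|u\|). \tag{9}
$$

**Step 1: Growth away from the truth.** Let $D$ be the distance from $w$ to the ray $\mathbb R_+w_q^*$, so $D\le\|w\|$. For $s<0$, the $q$th coordinate gives $\|w-sw_q^*\|\ge|s|/\kappa$. Hence $\|w\|\le(1+\kappa^2)\|w-sw_q^*\|$. With admissibility, this shows that the minimum in (4) is at least $cD^2$.

Write $\phi=\phi(w)$ and $\epsilon=\delta\sqrt k$. Lemmas 1 and 3(a) give

$$
\|wA'\|\le\phi\,(1-cD^2/\phi^2+C\epsilon).
$$

Thus $g(w)\ge\phi-\log\phi+cD^2/\phi^2-C\epsilon$.

The nearest point $sw_q^*$ on the ray has $|s-\phi|\le\kappa D$. Consequently $\|w-w_q^*\|\le C(D+|\phi-1|)$. For $\phi\le2$, use $\phi-1-\log\phi\ge(\phi-1)^2/8$. For $\phi>2$, use $\phi-1-\log\phi\ge\phi/8$ and $\|w-w_q^*\|\le C\phi$. In both cases, for a constant $c_0>0$,

$$
g(w)\ge1+c_0\,\omega(\|w-w_q^*\|)-C\epsilon. \tag{10}
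$$

Taking $\delta=0$ shows that $\nabla^2g_*(w_q^*)[v,v]\ge2c_0\|v\|^2$ whenever $|\operatorname{supp}(v)\cup S_q|\le2k$.

**Step 2: Nearby rows.** Suppose $\|w-w_q^*\|\le r_0$ and $\delta\le r_0/2$. Every point $\bar w$ between $w_q'$ and $w$ satisfies $\|\bar wA'-e_q\|\le C(r_0+\epsilon)$. Also $\|uA'-uA^*\|\le C\epsilon\|u\|$.

The Hessian of $m\mapsto\log\|m\|$ is bounded and Lipschitz in operator norm on $\|m-e_q\|\le1/2$, with absolute constants. Together with (8), this gives

$$
\nabla^2g(\bar w)[u,u]\ge\bigl(2c_0-C(r_0+\epsilon)\bigr)\|u\|^2.
$$

Fix $r_0$ sufficiently small in terms of $\kappa$. For small $\epsilon$, Taylor's theorem proves (9).

**Step 3: Distant rows.** Suppose $\|w-w_q^*\|>r_0$. Then $\|u\|\ge r_0/2$ and $\omega(\|w-w_q^*\|)\ge c\|u\|$. We have $g(w_q')=\phi(w_q')\le1+\kappa\delta$, and Lemma 3(b) gives $|\nabla g(w_q')\cdot u|\le C\epsilon\|u\|$. By (10), the left side of (9) is at least $(c-C\epsilon)\|u\|$. This proves (9) for small $\epsilon$.

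Summing over $q$ proves (5) for all matrices with admissible rows. Taking $W'=W^*$ and $W=W^*+sH$, with $H$ supported on $\mathcal S^*$ and $s\to0$, gives $\mathcal H\succeq cI$. □

## C SAMPLING ERROR

Define

$$
G(w)=\frac1T\sum_t|w\cdot V_t|-\phi(w),\qquad N_q(u)=\|u_{S_q}\|+\|u_{S_q^c}\|_1.
$$

Then $-\mathcal L(W)/T=F(W)+\sum_qG(w_q)$.

**Lemma 4 (Uniform Sampling Error).** *Let $\Lambda\ge d+\log(P\log T)$ and $\zeta=\sqrt{J\Lambda/T}\le c$. With probability at least $1-e^{-\Lambda}$, all $q$ and all $u\in\mathbb R^P$ satisfy*

$$
|G(u)|\le C\zeta N_q(u),\qquad |G(w_q^*+u)-G(w_q^*)|\le C\zeta\bigl(N_q(u)+T^{-1/2}\bigr).
$$

*Proof.* We use standard symmetrisation, contraction and peeling. The contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12] states that

$$
\mathbb E\,\Psi\Bigl(\tfrac12\sup_{a\in\mathcal A}\Bigl|\sum_t\varsigma_tf_t(a_t)\Bigr|\Bigr)\le\mathbb E\,\Psi\Bigl(\sup_{a\in\mathcal A}\Bigl|\sum_t\varsigma_ta_t\Bigr|\Bigr).
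$$

Here $\mathcal A$ is bounded, $\Psi$ is nonnegative, convex and increasing, the $\varsigma_t$ are independent uniform signs, and the $f_t$ are 1-Lipschitz with $f_t(0)=0$.

Split the visits into $J$ classes, each containing at most one visit per unit. Let class $j$ have size $T_j$. Fix $q$, a base point $w\in\{0,w_q^*\}$ and $r>0$. Put

$$
Z=T\sup_{N_q(u)\le r}|G(w+u)-G(w)|,
$$

and let $Z_j$ be the corresponding supremum of the centred sum over class $j$. Then $Z\le\sum_jZ_j$.

Let $\mathcal V$ consist of the signed coordinate vectors and a $1/2$-net of the unit sphere of $\mathbb R^{S_q}$, with $|\mathcal V|\le2P+5^d$. The dual norm of $N_q$ at $x$ is at most $2\max_{v\in\mathcal V}v\cdot x$. Symmetrisation, contraction and Assumption 2 give, for $0<\theta\le c$,

$$
\mathbb Ee^{\theta Z_j/r}\le\sum_{v\in\mathcal V}\mathbb E\exp\Bigl(8\theta\sum_{t\text{ in class }j}\varsigma_t\,v\cdot V_t\Bigr)\le|\mathcal V|e^{C\theta^2T_j}.
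$$

By Hölder's inequality, $\mathbb Ee^{\theta Z/(Jr)}\le|\mathcal V|e^{C\theta^2T/J}$. Taking $\theta=\zeta$ gives

$$
\Pr(Z>C_1rT\zeta)\le|\mathcal V|e^{(C-C_1)\Lambda}.
$$

For sufficiently large $C_1$, take a union bound over $q$, both base points, the radius 1, and the $O(\log T)$ radii $2^iT^{-1/2}\le2$, $i\ge0$. Homogeneity gives the first claim. Rounding $N_q(u)$ up to the next radius gives the second when $N_q(u)\le1$. When $N_q(u)>1$, the second follows from the first and $N_q(w_q^*)\le\kappa$. □

## D PROOF OF THEOREM 1 (JOINT GRAPH AND LAG SELECTION)

Work on the event of Lemma 4. Set

$$
\tau=MK\zeta,\qquad\delta=K\tau,\qquad\text{so that }T\delta^2=M^2\Gamma.
$$

We will choose $M\ge2$ in terms of $\kappa$. The constants in Steps 1–3 do not depend on $M$. Once $M$ is fixed, (6) makes $\delta\sqrt k$ and $Kd\delta$ as small as required.

We may assume $\beta\ge4\delta$. Otherwise the right side of (7) exceeds one for a large enough constant, and the hypothesis of (b) fails. It follows that $\mathcal B(2\delta)\subset\mathcal N$.

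For any $w$ and any $W'\in\mathcal B(2\delta)$, Lemma 4 gives

$$
|G(w)-G(w_q')|\le C\zeta\bigl(N_q(w-w_q')+\delta\bigr)\le\frac CM\bigl(\tau N_q(w-w_q')+\tau^2\bigr). \tag{11}
$$

**Step 1: The proximal step.** Fix $W$ with $\pi(W)>0$. Let $H$, with rows $h_q$, be the restriction of $W-W^*$ to $\mathcal S^*$. Define

$$
H'=\operatorname*{argmin}_{Z\text{ supported on }\mathcal S^*}\Bigl\{\tfrac12\langle Z,\mathcal HZ\rangle+\tau\sum_q\|h_q-z_q\|\Bigr\},\qquad W'=W^*+H'.
$$

The minimiser is unique and continuous in $H$. Let $\mathcal R=\{q:h_q'\ne h_q\}$. The optimality conditions read $(\mathcal HH')_q=\tau s_q$, where $\|s_q\|\le1$ and

$$
s_q=\frac{h_q-h_q'}{\|h_q-h_q'\|}\qquad(q\in\mathcal R).
$$

Definition 1 gives $W'\in\mathcal B(\delta)$. Lemma 3(c) then gives

$$
\|\nabla_{S_q}F(W')-\tau s_q\|\le Cd\delta^2\le\tau/4. \tag{12}
$$

Every row with a missed position belongs to $\mathcal R$, because it has $\|h_q\|\ge\beta>\delta$.

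**Step 2: Likelihood comparison.** Let $u_q=w_q-w_q'$. Suppose row $q$ has $f_q$ false positions and $m_q$ missed positions. Let $n_q$ be the $\ell_1$ norm of its false entries, so $N_q(u_q)=\|h_q-h_q'\|+n_q$.

At most $|\mathcal R|+|\mathcal F|$ rows have $u_q\ne0$, and the sampling errors of all other rows cancel exactly. For $M$ large, Lemmas 2 and 3(b), together with (11) and (12), yield

$$
\frac{\mathcal L(W')-\mathcal L(W)}T\ge\frac\tau2\sum_{q\in\mathcal R}\|h_q-h_q'\|+c_1\sum_q\omega(\|u_q\|)-C_2\delta\sum_qn_q-\frac{C\tau^2}M(|\mathcal R|+|\mathcal F|).
$$

Since $n_q\le\sqrt{f_q}\|u_q\|$,

$$
(C_2+1)\delta n_q\le\tfrac12c_1\omega(\|u_q\|)+C\delta^2f_q.
$$

For $\|u_q\|\le1$ this is the arithmetic–geometric mean inequality. For $\|u_q\|>1$ it follows from $f_q\le k$ and the smallness of $\delta\sqrt k$.

Also $\|u_q\|\ge\sqrt{m_q}\,\beta/2$ and $\sqrt{m_q}\,\beta\le\kappa$. Hence $\omega(\|u_q\|)\ge m_q\beta^2/(4\kappa)$. Define

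$$
\Delta(W)=\frac\tau2\sum_{q\in\mathcal R}\|h_q-h_q'\|+\delta\sum_qn_q-C\delta^2|\mathcal F|+c\beta^2|\mathcal M|.
$$

We have shown

$$
\mathcal L(W')-\mathcal L(W)\ge T\Delta(W)-CT\tau^2|\mathcal R|/M. \tag{13}
$$

Because $\mathcal B(\delta)$ is compact, this also bounds the likelihood on the prior support. The evidence $\mathcal Z=\int e^{\mathcal L}\pi$ is therefore finite, and it is positive because $\pi>0$ on $\mathcal N$.

**Step 3: A further step downhill.** For $\gamma\in(0,1/2]$, let $\mathcal U(W)$ consist of the matrices $W''$ with

$$
w_q''=w_q'\quad(q\notin\mathcal R),\qquad w_q''=w_q'-v_q\quad(q\in\mathcal R),
$$

where $v_q\in\mathbb R^{S_q}$ and $\|v_q-\gamma\tau s_q\|\le\gamma\tau/4$. Then $\mathcal U(W)\subset\mathcal B(2\delta)$.

By (12), $\nabla_{S_q}F(W')\cdot v_q\ge7\gamma\tau^2/16$. Lemma 3(d), with $\gamma$ a sufficiently small constant, gives

$$
F(W')-F(W'')\ge\bigl(\tfrac7{16}\gamma-C\gamma^2\bigr)\tau^2|\mathcal R|\ge\tfrac38\gamma\tau^2|\mathcal R|.
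$$

By (11), the sampling error in this step is at most $C\tau^2|\mathcal R|/M$. Choose $M$ large and combine with (13) and (3). For every $W''\in\mathcal U(W)$,

$$
e^{\mathcal L(W)}\pi(W)\le e^{\mathcal L(W'')}\pi(W'')\bigl(\kappa^de^{-\gamma T\tau^2/4}\bigr)^{|\mathcal R|}\eta_+^{|\mathcal F|}\eta_-^{-|\mathcal M|}e^{-T\Delta(W)}. \tag{14}
$$

**Step 4: Integration.** Fix a triple $(\mathcal R,\mathcal F,\mathcal M)$, and let $\mathcal E$ be the set of matrices producing it. Write $h^\circ=(h_q)_{q\notin\mathcal R}$. Within the true structure, hold those rows at $w_q^*+h_q$ and integrate $e^{\mathcal L}\pi$ over the rows in $\mathcal R$. Call the result $\mathcal Z(h^\circ)$. By Tonelli's theorem, $\int\mathcal Z(h^\circ)\,dh^\circ\le\mathcal Z$.

Put $d_q=|S_q|$. The set $\mathcal U(W)$ lies in the domain of the integral defining $\mathcal Z(h^\circ)$. Inscribing a cube in each ball shows that its volume is at least

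$$
\prod_{q\in\mathcal R}\bigl(\gamma\tau/(2\sqrt{d_q})\bigr)^{d_q}.
$$

Averaging (14) over $\mathcal U(W)$ therefore replaces $e^{\mathcal L(W'')}\pi(W'')$ by $\mathcal Z(h^\circ)$ divided by this product.

Since $T\tau\delta\ge2d$ and $\|h_q'\|\le\delta$,

$$
e^{-T\tau\|h_q-h_q'\|/2}\le e^{-d_q(\|h_q\|-\delta)/\delta}\le e^{d_q}e^{-\sqrt{d_q}\|h_q\|_1/\delta}.
$$

The last expression does not involve $H'$. Integrate it over the $d_q-m_q$ free true coordinates of row $q$ and divide by that row's volume bound. The result is at most

$$
(4eK/\gamma)^{d_q}\bigl(\sqrt{d_q}/(2\delta)\bigr)^{m_q}\le(4eK/\gamma)^dT^{m_q/2}.
$$

Each false coordinate contributes $\int e^{-T\delta|v|}dv\le2/\sqrt T$. Finally integrate over $h^\circ$ and divide by $\mathcal Z$. This gives

$$
\Pi(\mathcal E\mid\mathcal D)\le x^{|\mathcal R|}y^{|\mathcal F|}z^{|\mathcal M|}, \tag{15}
$$

where

$$
x=(4eK\kappa/\gamma)^de^{-\gamma T\tau^2/4},\qquad y=\frac{2\eta_+}{\sqrt T}e^{CT\delta^2},\qquad z=\frac{\sqrt T}{\eta_-}e^{-cT\beta^2}.
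$$

**Step 5: Summation.** We sum over defects in the manner of Peierls [1936]. Since $T\tau^2\ge M^2K^2\Lambda$ and $d\le\Lambda$, a sufficiently large $M$ gives $x\le e^{-3\Lambda}$. Hence $Qx\le e^{-2\Lambda}$.

Summing (15) over all triples with $\mathcal F\cup\mathcal M\ne\varnothing$ gives

$$
\Pi(\mathcal S\ne\mathcal S^*\mid\mathcal D)\le(1+x)^Q\bigl((1+y)^{QP}(1+z)^{QP}-1\bigr).
$$

The probability is thus at most $5QP(y+z)$: use the display if $QP(y+z)\le1$, and the trivial bound otherwise. Since $QP\le e^{2\Gamma}$ and $T\delta^2=M^2\Gamma$, this proves (a).

If $\mathcal S=\mathcal S^*$ and $\mathcal R=\varnothing$, then $W=W'\in\mathcal B(\delta)$. The remaining matrices with true structure have posterior mass at most $(1+x)^Q-1\le e^{-\Lambda}$. This proves (b). □

## E PROOF OF PROPOSITION 1 (DIMENSION-FREE FEEDBACK)

For $p\ne q$, the block $\mathcal H_{qp}$ comes only from the determinant. Its bilinear form on $\mathbb R^{S_q}\times\mathbb R^{S_p}$ is

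$$
(u,v)\longmapsto(uA^*)_p(vA^*)_q.
$$

**Part (a).** The first factor vanishes unless $p$ has a directed path to $q$. The second vanishes unless $q$ has one to $p$. Thus $\mathcal H$ is block diagonal over strongly connected components. Applying $\mathcal H\succeq cI$ within each component gives $K\le C\sqrt{s_{\max}}$.

For the other parts, let $D(p,q)$ be directed distance, put $a_{qp}=\sum_{j\in S_q}|A_{jp}^*|$, and set $a_0=\kappa d/(1-r)$. Then $\|\mathcal H_{qp}\|_{\rm op}\le a_{qp}a_{pq}$. Every contemporaneous position in $S_q$ is $q$ or a parent of $q$. The expansion $(W_0^*)^{-1}=\sum_{n\ge0}(B_0^*)^n\operatorname{diag}(b^*)$ therefore gives

$$
\sum_{p:D(p,q)\ge m}a_{qp}\le a_0r^{m-1}\qquad(m\ge1). \tag{16}
$$

**Part (b).** For $p\ne q$ we have $D(p,q)+D(q,p)\ge g$. By (16),

$$
\sum_{p\ne q}\|\mathcal H_{qp}\|_{\rm op}\le a_0^2\sum_{m\ge1}r^{m-1}r^{\max(g-m-1,0)}\le\frac{\kappa^2d^2gr^{g-2}}{(1-r)^3}.
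$$

Write $\mathcal H\succeq c_2I$. The hypothesis makes this sum at most $c_2/2$. At a row $q$ of maximal norm, $\|(\mathcal HH)_q\|\ge c_2\|h_q\|/2$, which bounds $K$.

**Part (c).** We use the conjugation argument of Combes and Thomas [1973] within each connected component of the skeleton. Let $D_0\le D$ be undirected distance. Fix a vertex $o$, and let $\mathcal T$ multiply row $q$ by $e^{\theta D_0(q,o)}$. The Schur test and (16) give

$$
\|\mathcal T\mathcal H\mathcal T^{-1}-\mathcal H\|_{\rm op}\le a_0^2\sum_{m\ge1}r^{m-1}(e^{\theta m}-1).
$$

Choose $\theta=\theta(\kappa,d,r)>0$ so that this is at most $c_2/2$. Then $\|\mathcal T\mathcal H^{-1}\mathcal T^{-1}\|_{\rm op}\le2/c_2$, and so

$$
\|(\mathcal H^{-1})_{qo}\|_{\rm op}\le(2/c_2)e^{-\theta D_0(q,o)}.
$$

Summing over $o$ gives $K\le1+(2/c_2)\sum_{m\ge0}v(1+m)^ve^{-\theta m}$. □

## F REMAINING PROOFS

### F.1 VERIFICATION OF REMARK 1

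**Part (a).** In the coordinates $W$, the slabs are independent $\mathcal N(0,\nu/4)$ densities. A false entry contributes at most a constant times $\eta$ to $\pi(W)/\pi(W'')$. A missed entry contributes at most a constant times $1/\eta$, and any other changed entry contributes at most a constant. Conditioning on an event containing $\mathcal N$ preserves the inequality.

**Part (b).** Put $u=w_q-sw_p^*$. Suppose the true contemporaneous coefficients are at most $r<1$ in absolute value. Comparing $|W_{qp}|\le W_{qq}$ with $|W_{pq}^*|\le rW_{pp}^*$ gives $2\|u\|\ge(1-r)|s|W_{pp}^*$. In the instrument case, the coordinate of the instrument for $p$ bounds $\|u\|$ below by a constant times $|s|$. In either case, $\|w_q\|\le\|u\|+\kappa|s|$ is at most a constant times $\|u\|$.

**Part (c).** Stack one unit's outcomes as $Y=\mathbf BY+E$. Then $\|\mathbf B\|_\infty\le r$, and $\mathbf A=(I-\mathbf B)^{-1}$ has $\|\mathbf A\|_\infty\le1/(1-r)$. This gives the exponential moment bound and the bound on $A^*$.

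For any index set $U$, the inverse of $\mathbf A_{UU}$ is a Schur complement of $I-\mathbf B$. Its absolute row sums are at most $1+r+r^2/(1-r)=1/(1-r)$. Hence $\|u\mathbf A_{UU}\|_1\ge(1-r)\|u\|_1$. By Jensen's inequality, for $|U|\le3k$,

$$
\mathbb E|u_0+u\cdot Y_U|\ge\max\{|u_0|,\ (1-r)\|u\|_1/(3kb)\}.
$$

This is the required lower bound on $\phi$. □

### F.2 PROOF OF COROLLARY 2 (FIXED PRIORS)

Let $\phi_0(w)$ be the square root of the right side of (4), and define $F_0$ by replacing $\phi$ with $\phi_0$ in $F$. The function $\phi_0$ does not depend on $T$. It is continuous, homogeneous and positive away from zero. We have $F\ge F_0$ and

$$
F_0(W)-F(W^*)=\sum_q\bigl(\phi_0(w_q)-1-\log\phi_0(w_q)\bigr)+\log\frac{\prod_q\phi_0(w_q)}{|\det(WA^*)|}.
$$

By Hadamard's inequality this is nonnegative, and it vanishes only at signed row permutations of $W^*$.

Let $\mathcal W$ be the closure of the stable parameter set. Stability implies $|\det W_0|\le2^Q\prod_qW_{qq}$. Every nonsingular point of $\mathcal W$ therefore has a positive diagonal and $\rho(B_0)\le1$. By hypothesis, $W^*$ is the only zero of the display in $\mathcal W$. Lower semicontinuity and linear growth give, for each $r>0$, a constant $c_r>0$ with

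$$
F(W)-F(W^*)\ge c_r(1+\|W\|_F)\qquad(W\in\mathcal W,\ \|W-W^*\|_F\ge r).
$$

Take $\Lambda=d+\log(P\log T)$. With probability tending to one, Lemma 4 gives $\sum_q|G(w_q)|\le o(1)\|W\|_F$ uniformly. Outside the $r$-ball, we then have $-\mathcal L/T\ge F(W^*)+c_r/2$. The function $F$ is Lipschitz near $W^*$ uniformly in $T$. On a smaller ball of positive prior mass, we thus have $-\mathcal L/T\le F(W^*)+c_r/4$. The posterior mass outside the $r$-ball is exponentially small.

Condition the prior on this ball, with $r$ small. Its density is bounded above, and is bounded below near $W^*$ within the true structure. Assumption 3 holds for a sufficiently large $\kappa$, with $\eta_+=\kappa$ and $\eta_-=1$. Assumption 4 holds because the rows of $W^*$ are linearly independent. Finally, $K\le C\sqrt Q$ and $\Gamma=O(\log\log T)$. Theorem 1 gives the stated rate. □

### F.3 PROOF OF PROPOSITION 2 (NECESSARY CONDITIONS)

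**Part (a).** Give each of $T$ units $L_y$ initial outcome vectors with independent standard Laplace coordinates, followed by one visit from (1). Use standard Laplace errors, no covariates, and a single nonzero coefficient $(B_\ell)_{qp}=\beta$. There are $Q^2L_y$ choices, all with $J=1$, $d=3$ and $B_0=0$.

The nonconstant part of $V_t$ is obtained from independent Laplace variables by a linear map whose norm and inverse norm are at most two. Linear combinations of such variables have sub-exponential, $L^2$ and $L^1$ norms of the same order. Thus Assumptions 1–2 hold with an absolute $\kappa$, and Proposition 1(a) bounds $K$.

The Kullback–Leibler divergence for a standard Laplace shift $a$ is $|a|+e^{-|a|}-1\le a^2/2$. Each model therefore has divergence at most $T\beta^2$ from the edgeless model. This bounds the mutual information between a uniformly chosen model and the data. Fano's inequality proves the claim.

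**Part (b).** We may assume that the prior charges $\mathcal S^*$. Adding an inactive pair at lag $\ell$ multiplies the prior probability of the lag states by

$$
\frac{s+1/2}{Q^2-s-1/2}\,\bar v_\ell\ge\frac{s\,\bar v_\ell}{Q^2-s}.
$$

Here $\bar v_\ell$ is the prior mean lag weight given the true lag states, so $\sum_\ell\bar v_\ell=1$. The enlarged structure satisfies the stated restrictions.

Inserting a value $v$ in column $j$ of $W$ lowers the log-likelihood by at most $|v|\Xi_j$, where $\Xi_j=\sum_t|V_{tj}|$. Integrating the $\mathcal N(0,\nu/4)$ slab over $|v|\le1/(1+\Xi_j)$ gives a factor of at least $c_\nu/(1+\Xi_j)$. Sum over all inactive pairs and lags, and apply Jensen's inequality:

$$
1\ge\Pi(\mathcal S=\mathcal S^*\mid\mathcal D)\,\frac{c_\nu s}{1+\bar\Xi}.
$$

Here $\bar\Xi$ is a convex combination of the $\Xi_j$ with nonrandom weights. Since $\mathbb E\bar\Xi\le\kappa T$, rearranging and taking expectations completes the proof. □
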